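# Regional Average Consensus on Known Planar Graphs With Nearly Optimal Message Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—On an acyclic graph, every node can obtain the exact average of the data within δ hops in δ iterations, using messages of constant size. This paper determines the cost of the same task on planar graphs, up to a factor of log δ. The graph is assumed known when the algorithm is designed, and messages are lists of real numbers. We give a linear algorithm that takes δ iterations and sends O(δ² log δ) numbers per edge per iteration, whatever the network size and the node degrees. Conversely, if messages depend continuously on the inputs, some edge must carry a total of Ω(δ³) numbers on certain planar graphs, and Ω(δ²) numbers on certain graphs with a single loop. A second, slower algorithm attains the total O(δ³) on every planar graph. Bounds polynomial in δ also hold for graphs with a fixed excluded minor.**

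***Index Terms*—Average consensus, distributed algorithms, finite-time convergence, planar graphs, regional consensus.**

## I. Introduction

Average consensus is a basic tool for estimation and control over networks. In a large network, however, a node may care only about the data around it. Xie, Cai, Zhang, and Fu [1] call the resulting problem *regional average consensus*: every node must find the average over the nodes at most $\delta$ hops from itself. Their message-passing algorithm, a limiting case of consensus propagation [2], solves this problem on acyclic graphs in $\delta$ iterations with two numbers per message.

For loopy graphs, [1] gives two remedies for the global average, and neither carries over to regions. Passing to a spanning tree changes the regions, and the penalty method converges to a different quantity. The unmodified algorithm counts an input twice already on a loop of four nodes. Flooding is exact, but its messages grow with the number of nodes in a region. We therefore ask how long the messages must be for exact regional consensus on a loopy graph.

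Several related problems have been studied. Hendrickx *et al.* [3] consider minimum-time global averaging with rules designed for a known graph, and we make the same design assumption. Faber [4] shows that sums at distance two need only short messages. For larger regions in general networks, the method of [5] takes $O(n+\delta)$ rounds when all $n$ nodes are served, and the method of [6] collects whole neighborhoods of radius $\delta/2$. For planar networks of diameter $D$, Li and Parter [7] compute the diameter in $\tilde O(D^5)$ rounds by grouping nodes according to their distances to a separator. These works [5]–[7] do not assume a known graph. The pattern count in [7] was recently made tight in [8], and related counts are studied in [9]. To our knowledge, the message size needed for regional consensus on planar graphs has not been determined.

In this paper, we show that on a known planar graph the problem can be solved in $\delta$ iterations with $O(\delta^2\log\delta)$ numbers per message (Theorem 3). For algorithms with continuous messages, $\Omega(\delta^2)$ numbers are necessary in the worst case, even if $O(\delta)$ iterations are allowed (Theorem 1). If the number of iterations is unrestricted, the optimal worst-case total per edge for such algorithms is $\Theta(\delta^3)$ (Theorems 1 and 4). None of these bounds involves the network size or the degrees.

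The grouping of nodes comes from [7] and [8], and our upward and downward passes resemble the fast multipole method [10]. Two further devices are needed. First, an input may reach a node along a path that is too long, and a signal from a finer level then cancels it at the right moment. This keeps the number of iterations at $\delta$. Second, separators are chosen by iterative reweighting, in the spirit of [11], so that each edge serves only $O(\log\delta)$ levels however deep the recursion is.

Section II states the problem, and Section III proves the lower bounds. Section IV collects facts about planar graphs. Section V presents the main algorithm, and Section VI gives consequences and modifications. An example follows in Section VII and conclusions in Section VIII.

## II. Problem Description

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected graph with $n\ge2$ nodes. Write $\mathcal N_i$ for the neighbors of node $i$ and $d(i,j)$ for the hop distance. Node $i$ holds a real number $y_i$ and a weight $w_i>0$. Its regional average of radius $k$ is

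$$\bar x_i(k)=\frac{\sum_{j:\,d(i,j)\le k}w_jy_j}{\sum_{j:\,d(i,j)\le k}w_j}.$$

The numerator and the denominator both have the form of a *regional sum*

$$S_i(k)=\sum_{j:\,d(i,j)\le k}y_j. \tag{1}$$

Two parallel runs of an algorithm for (1) therefore give $\bar x_i(k)$. Conversely, with unit weights, $\bar x_i(k)$ determines $S_i(k)$. From now on, the task is to compute $S_i(\delta)$ exactly at every node $i$, under the following rules.

1) *Information Exchange:* In each iteration, each node sends each neighbor a list of real numbers computed from its input and from what it received earlier.
2) *Design:* The local rules and the lengths of the lists are fixed in advance. They may depend on $\mathcal G$ and $\delta$.

The *width* of an algorithm is the length of its longest list. Its *load* is the largest total number of reals sent over one edge in one direction. The algorithm is *continuous* if every transmitted number is a continuous function of the inputs. This condition prevents packing several reals into the digits of one.

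At least $\delta$ iterations are needed whenever two nodes are $\delta$ hops apart. The load is bounded by a standard cut argument.

*Lemma 1:* Let $\mathcal V=A\cup B$ be a partition with $\kappa$ edges between its sides. Let $M$ be the $B\times A$ matrix with entry $1$ where the distance is at most $\delta$, and $0$ elsewhere. Every continuous algorithm for $S_i(\delta)$ has load at least $\operatorname{rank}(M)/\kappa$.

*Proof:* Set the inputs in $B$ to zero. Restrict the inputs $y$ in $A$ to a subspace of dimension $r=\operatorname{rank}(M)$ on which $M$ is injective. The $N$ numbers sent from $A$ to $B$ determine everything that happens in $B$, including the outputs $My$. They thus define a continuous injection from $\mathbb R^r$ to $\mathbb R^N$. Invariance of domain gives $N\ge r$. ■

## III. Lower Bounds for Loopy Graphs

We join two copies of a graph across a small cut, as is common in distributed lower bounds [12]. Each copy has many distinct distance vectors to the cut (compare [9]).

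*Theorem 1:* The following bounds hold for all continuous algorithms, with any number of iterations.

1) Let $\delta\ge22$ and $\kappa\in\{1,2,3\}$. Some graph of maximum degree at most $7$ requires load at least $(\lfloor\delta/11\rfloor^\kappa-1)/\kappa$. This graph is a tree for $\kappa=1$, has a single loop for $\kappa=2$, and is planar for $\kappa=3$.
2) Let $\delta\ge3$ and $\kappa\ge2$. Some graph of treewidth at most $\kappa$ requires load at least $((\lfloor\delta/3\rfloor+1)^\kappa-1)/\kappa$.

*Proof:* Suppose a connected graph $F$ has nodes $u_1,\dots,u_\kappa$ and nodes $s_p$, $p\in\{0,\dots,m-1\}^\kappa$, with

$$d_F(s_p,u_l)=a+\sigma p_l \tag{2}$$

for integers $a\ge0$ and $\sigma\ge1$. Suppose also that $\lambda=\delta-2a-\sigma(m-2)\ge1$. Take a second copy of $F$, denote the copy of $s_p$ by $t_p$, and join each $u_l$ to its copy by a path of length $\lambda$.

A path from $s_p$ to $t_q$ traverses some joining path, say the $l$th. Identifying the two copies and contracting the joining paths turns it into a walk from $s_p$ to $s_q$ through $u_l$. Hence

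$$d(s_p,t_q)=2a+\lambda+\sigma\min_l\,(p_l+q_l).$$

This exceeds $\delta$ exactly when $p_l+q_l\ge m-1$ for every $l$. Let $E$ be the $m\times m$ matrix with $E_{ij}=1$ if $i+j\ge m-1$ and $E_{ij}=0$ otherwise, indexed from $0$. It is triangular about its antidiagonal and invertible. The submatrix of $M$ on the $t_q$ and $s_p$ equals the all-ones matrix minus $E^{\otimes\kappa}$, so its rank is at least $m^\kappa-1$. Lemma 1, with $A$ the first copy, bounds the load below by $(m^\kappa-1)/\kappa$.

For 1), put $m=\lfloor\delta/11\rfloor$ and $N=\kappa(\kappa-1)m$. Take the nonnegative integer vectors $x\in\mathbb Z^\kappa$ with sum $N$, and join two of them if they differ by moving one unit between coordinates. This gives a point, a path, or a triangular grid. The distance from $x$ to the corner $u_l=Ne_l$ is $N-x_l$. Form $F$ by attaching a path of length $\kappa m$ to every $x$.

Write $|p|=\sum_lp_l$. Let $s_p$ be the node at depth $|p|$ on the path attached to the vector

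$$x_l=(\kappa-1)m+|p|-\kappa p_l,\qquad l=1,\dots,\kappa.$$

This vector is nonnegative with sum $N$. Then (2) holds with $a=(\kappa-1)^2m$ and $\sigma=\kappa$, and $\lambda\ge1$ because $2a+\sigma m\le11m$. For $\kappa=3$, the two grids are joined like the ends of a prism, so the graph is planar.

For 2), put $m=\lfloor\delta/3\rfloor+1$ and join each $s_p$ to each $u_l$ by its own path of length $m-1+p_l$. Any other route between them has length at least $3(m-1)$. Thus (2) holds with $a=m-1$ and $\sigma=1$, and $\lambda=\delta-3m+4\ge1$.

Regard the long paths as edges and let $u_l'$ be the copy of $u_l$. The sets $\{s_p,u_1,\dots,u_\kappa\}$, $\{u_1',\dots,u_l',u_l,\dots,u_\kappa\}$, and $\{t_p,u_1',\dots,u_\kappa'\}$ are then the bags of a tree decomposition of width $\kappa$. Subdividing edges preserves this bound. ■

*Remark 1:* With constant width, a single loop raises the worst-case number of iterations from $\delta$ to $\Omega(\delta^2)$. Also, for $\delta=3$ the graph in 2) has $n=\Theta(\kappa2^\kappa)$ nodes and needs load $\Omega(n/\log^2n)$. Some restriction on the graph is therefore necessary for a bound independent of $n$.

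## IV. Structure of Planar Graphs

We first reduce the problem to graphs of small radius, using the known existence of sparse covers.

*Lemma 2 ([13], [14]):* There is an absolute constant $c$ with the following property. For every planar graph and every $\delta\ge1$, there is a family of connected induced subgraphs, called *clusters*, each of radius at most $c\delta$ in its own metric. Every ball of radius $\delta$ lies in some cluster, and every node lies in at most $c$ clusters.

If a cluster contains the ball of radius $\delta$ around $i$, then $S_i(k)$ is the same in the cluster as in $\mathcal G$ for all $k\le\delta$. Running an algorithm on all clusters in parallel multiplies its width and load by at most $c$. It thus suffices to treat a connected planar graph $H$ with at least one edge and radius at most $\rho$, where $\rho\ge2$. In this section and the next, distances refer to $H$.

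Nodes $s,s'$ have the same *pattern* on a set $U$ if $d(s,u)-d(s',u)$ is constant over $u\in U$. The next lemma is the bound of [8], transferred from a face to a subtree. We include a proof for completeness.

*Lemma 3:* If $U$ lies in a subtree of $H$ with $\ell\ge1$ edges, there are at most $4\ell^2+1$ patterns on $U$.

*Proof:* Cut the plane along the subtree, and then subdivide every edge once. We obtain a bipartite plane graph with distance $d'$ and a face bounded by a cycle $c_1,\dots,c_{4\ell}$. Represent each node of $H$ by any one of its copies. For $u\in U$,

$$d(s,u)=\min_j\left[\tfrac12d'(s,c_j)+d(\bar c_j,u)\right],$$

where $c_j$ ranges over the copies of subtree nodes $\bar c_j$. Indeed, a shortest path from $s$ survives the cutting until it first meets the subtree. So the pattern on the cycle determines the pattern on $U$.

Along the cycle, $d'(s,\cdot)$ changes by $\pm1$ at each step. The pattern is determined by the set $I_s$ of the $2\ell$ steps at which it rises. Two sets $I,J$ are *weakly separated* if no four elements in cyclic order lie alternately in $I\setminus J$ and $J\setminus I$. A pairwise weakly separated family of $r$-subsets of an $N$-set has at most $r(N-r)+1$ members [15]. It remains to show that $I_s$ and $I_{s'}$ are weakly separated.

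If they are not, then $f=d'(s,\cdot)-d'(s',\cdot)$ has two separate local maxima on the cycle, possibly plateaus. Let $\theta$ be the smaller of their values. Four cycle nodes then satisfy $f\ge\theta$ and $f<\theta$ alternately. By the triangle inequality, shortest paths from $s'$ to the first pair stay in $\{f\ge\theta\}$, and shortest paths from $s$ to the second pair stay in $\{f<\theta\}$. These are disjoint connected subgraphs joining alternating nodes of a face, which contradicts planarity. ■

A *tree decomposition* of $H$ is a tree whose vertices, here called *cells*, carry sets of nodes called *bags*. Every edge of $H$ lies in a bag, and the cells containing any given node form a nonempty subtree. Fix a breadth-first tree of $H$ of depth at most $\rho$, and call its paths to the root *root paths*. The following is a version of a standard construction [16].

*Lemma 4:* $H$ has a tree decomposition $\mathcal T$ of maximum degree at most three in which every bag is a union of at most three root paths. Moreover, each cell can be given a *host* in its bag so that every node is a host, adjacent cells have adjacent hosts, and each edge of $H$ corresponds to at most three edges of $\mathcal T$.

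*Proof:* Put a new node in each face and join it to every corner of that face. The faces are now triangles, one for each directed edge of $H$. Extend the breadth-first tree by one edge at each new node. The duals of the remaining edges form a spanning tree $\mathcal T$ on the triangles, of degree at most three. Let the bag of a triangle consist of the nodes of $H$ on the root paths of its corners.

Every edge of $H$ lies in a bag. The bags containing $x$ belong to the triangles that touch the subtree rooted at $x$. A tour around this subtree, from one side of the parent edge of $x$ to the other, visits these triangles and crosses only nontree edges. For the root, the tour is closed. In either case these triangles are connected in $\mathcal T$.

Host each triangle at the tail of its directed edge. Adjacent triangles correspond to opposite directed edges or to consecutive directed edges of a face. In both cases their hosts are the ends of an edge of $H$. Each edge arises at most once in the first way and twice in the second. ■

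## V. Distributed Algorithm With the Minimum Number of Iterations

### A. Hierarchy of Parts

For a subtree $\mathcal S$ of $\mathcal T$, let $V(\mathcal S)$ be the set of nodes that occur only in bags of $\mathcal S$. For a node set $P$, let $\partial P$ be the set of nodes outside $P$ with a neighbor in $P$. Fix a shortest path $\gamma(v,u)$ for every ordered pair of nodes.

Algorithm 1 is run at design time. It splits $H$ recursively into *parts*. Each node $x$ has a counter $\nu(x)$ and a mass $\mu(x)=(3/2)^{\nu(x)}-1$.

---

**Algorithm 1** Construction of the Hierarchy

**Initialization:** Set all counters to zero and split $\mathcal T$.

**To split** a subtree $\mathcal S$, with part $P=V(\mathcal S)$:

1) Choose a cell $\alpha\in\mathcal S$ such that $\mu(V(\mathcal S'))\le\mu(P)/2$ for each component $\mathcal S'$ of $\mathcal S-\alpha$.
2) If two cells outside $\mathcal S$ are adjacent to it, let $\beta$ be the median in $\mathcal T$ of these cells and $\alpha$. Otherwise let $\beta=\alpha$.
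3) Let $Q_P$ be the set of nodes of $P$ in the bags of $\alpha$ or $\beta$. Put $K_P=Q_P\cup\partial P$.
4) Let $\Gamma_P$ be the union of those paths $\gamma(v,u)$, $v,u\in K_P$, whose nodes other than $u$ all lie in $P$. Add one to the counter of every node of $P$ on $\Gamma_P$.
5) Split each component $\mathcal S'$ of $\mathcal S-\{\alpha,\beta\}$ with $V(\mathcal S')\ne\emptyset$. These sets $V(\mathcal S')$ are the *children* of $P$.

---

For step 1), place the mass of each node of $P$ on one of its cells and take a weighted centroid. The procedure ends because the subtrees shrink. Parts arising from different subtrees are regarded as different.

A node of $P\setminus Q_P$ has all its cells in one component of $\mathcal S-\{\alpha,\beta\}$, and adjacent nodes share a bag. Therefore

$$Q_P\text{ and the children partition }P,\qquad \partial X\subseteq K_P\ \text{ for each child }X. \tag{3}$$

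*Lemma 5:* Each part $P$ has at most five children, and each of $Q_P$ and $\partial P$ lies in two bags. Every edge of $H$ belongs to $\Gamma_P$ for only $O(\log\rho)$ parts $P$.

*Proof:* Removing two cells of degree at most three leaves at most five components. We claim that each subtree that is split has at most two adjacent outside cells. If $\mathcal S$ has at most one, this is clear for its components. Suppose it has two, $\alpha_1$ and $\alpha_2$. A component adjacent to three distinct cells among $\alpha_1,\alpha_2,\alpha,\beta$ would contain their median. That median is $\beta$, which was removed, so the claim follows by induction.

A node of $\partial P$ has cells both inside and outside $\mathcal S$. It therefore lies in the bag of an adjacent outside cell. This proves the first assertion. It follows that $|K_P|\le12\rho+1$, so $\Gamma_P$ has at most $R=(12\rho+1)^2(2\rho+1)$ nodes.

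We next show that $\mu(P)\le2R$ when the splitting of $P$ begins. The initial mass is zero. Raising a counter changes the mass of its node from $\mu$ to $\frac32\mu+\frac12$. By step 1) and induction, a child of $P$ starts with mass at most

$$\tfrac32\cdot\tfrac12\cdot2R+\tfrac12R=2R.$$

Consequently, no counter ever exceeds $1+\log_{3/2}(2R+1)$. Each edge of $\Gamma_P$ has an end in $P$, whose counter is raised in step 4). The second assertion follows. ■

### B. Distributed Algorithm

Divide each part $X$ other than the top one into *classes* according to the pattern on $\partial X$. The *groups* of a part $P$ are the classes of its children and the singletons $\{s\}$, $s\in Q_P$. They partition $P$. Groups of different parts are regarded as different. By Lemmas 3 and 5, each part has $O(\rho^2)$ groups.

A path from a child $X$ to $K_P$ meets $\partial X$. Hence

$$\text{all members of a group of }P\text{ have the same pattern on }K_P. \tag{4}$$

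In particular, unless $P$ is the top part, each group $g$ of $P$ lies in one class of $P$. We denote this class by $g^+$. It is a group of the parent of $P$.

Call $u\in K_P$ a *target* of a group $g$ of $P$ if no node of $\partial P\setminus\{u\}$ lies on a shortest path from $s\in g$ to $u$. By (4), this does not depend on $s$. All nodes other than $u$ on such shortest paths then lie in $P$.

Call $v\in\partial X$ a *gate* of a class of $X$ if no other node of $\partial X$ lies on a shortest path from a member to $v$. The gate of a singleton $\{s\}$, $s\in Q_P$, is $s$. By these definitions, every gate of $g^+$ is a target of $g$.

*Lemma 6:* Each group $g$ of $P$ has a rooted forest $F_g\subseteq\Gamma_P$ that contains all its targets and whose roots are gates of $g$. If $x'$ is the parent of $x$ in $F_g$, then $d(s,x)=d(s,x')+1$ for all $s\in g$.

*Proof:* Let $u$ be a target and $s\in g$. Some gate $v$ lies on a shortest path from $s$ to $u$. For a singleton from $Q_P$, take $v=s$. For a class of a child $X$, take the node of $\partial X$ closest to $s$ among those on such paths. By (3) and (4), the same $v$ serves all members of $g$.

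Thus $\gamma(v,u)$ is the final segment of a shortest path to $u$ from each member. Since $u$ is a target, it lies in $\Gamma_P$. Direct it toward $u$. Each directed edge increases the distance from every member by one. No directed edge enters a gate, by the definition of a gate. Take the union of these paths over all targets, and keep one incoming edge at each node that has any. ■

For $s,t\in P$, define

$$D_P(s,t)=\min_{u\in K_P}[d(s,u)+d(u,t)],\qquad D'_P(s,t)=\min_{u\in\partial P}[d(s,u)+d(u,t)],$$

with $\min\emptyset=\infty$. Let $f$ and $g$ be the groups of $P$ containing $s$ and $t$. By (4), the *lag* $\Delta(f,g)=D'_P-D_P\ge0$ and the minimizers for $D_P$ depend only on $f$ and $g$.

When the lag is positive, fix a minimizer $u(f,g)$. If a node of $\partial P$ lay on a shortest path from $s$ or $t$ to $u(f,g)$, the lag would be zero. Hence $u(f,g)$ lies in $Q_P$ and is a target of both groups.

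Algorithm 2 accepts input sequences $y_s(k)$. All signals are zero at negative times, including $-\infty$.

---

**Algorithm 2** Distributed Algorithm for Regional Sums

**Inputs:** A sequence $y_s(k)$ at each node $s$.

**Variables:** Node $x$ keeps an upward signal $\phi_{g,x}$ and a downward signal $\psi_{g,x}$ for every group $g$ with $x\in F_g$.

**Main loop:** At each time $k=0,1,\dots$, node $x$ computes its upward signals, deepest parts first:

$$\phi_{g,x}(k)=\begin{cases}\phi_{g,x'}(k-1),& x\text{ has parent }x'\text{ in }F_g\\ y_x(k),& x\text{ is a root and }g=\{x\}\text{ comes from }Q_P\\ \sum_{f:\,f^+=g}\phi_{f,x}(k),& x\text{ is a root and }g\text{ is a class.}\end{cases} \tag{5}$$

It then computes its downward signals, top part first:

$$\psi_{g,x}(k)=\sum_{x''}\psi_{g,x''}(k-1)+\psi_{g^+,x}(k)+\sum_{f:\,u(f,g)=x}\big[\phi_{f,x}(k)-\phi_{f,x}(k-\Delta(f,g))\big]. \tag{6}$$

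Here $x''$ ranges over the children of $x$ in $F_g$. The middle term is present only if $g^+$ exists and $x$ is a root of $F_{g^+}$. In iteration $k+1$, node $x$ sends $\phi_{g,x}(k)$ to its children and $\psi_{g,x}(k)$ to its parent in $F_g$.

**Outputs:** Node $t$ outputs $z_t(k)=\psi_{\{t\},t}(k)$, using the unique part $P$ with $t\in Q_P$.

---

*Theorem 2:* On a connected planar graph $H$ of radius at most $\rho$, Algorithm 2 has width $O(\rho^2\log\rho)$, and after $k$ iterations every node $t$ has

$$z_t(k)=\sum_sy_s\big(k-d(s,t)\big). \tag{7}$$

*Proof:* In each iteration, a group sends one number in each direction along each edge of its forest. An edge serves $O(\log\rho)$ parts, each with $O(\rho^2)$ groups. This gives the width. We prove (7) in three steps.

*Step 1:* View (5) as a signal flow graph. We claim that it has exactly one path from $y_s$ to $\phi_{g,x}$ if $s\in g$, with delay $d(s,x)$, and none otherwise.

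Use induction from the deepest parts. The claim is clear at the root for a singleton from $Q_P$. A root $x$ for a class $g$ is a gate, so it lies in $F_f$ for every $f$ with $f^+=g$. These groups partition $g$, which gives the claim at $x$. Lemma 6 extends it along $F_g$.

*Step 2:* Without its last sum, (6) describes the same flow graph with every arrow reversed and with $z_t$ in place of $y_t$. A signal added to $\psi_{g,x}$ therefore appears in $z_t$ once, with delay $d(x,t)$, if $t\in g$. It does not appear otherwise.

Combining the two steps, the last sums in (6) for the groups of a part $P$ contribute to $z_t(k)$ only if $t\in P$. In that case they contribute

$$\sum_{s\in P}\big[y_s(k-D_P(s,t))-y_s(k-D'_P(s,t))\big]. \tag{8}$$

Pairs of groups with zero lag are absent from (6), and their terms in (8) vanish.

*Step 3:* Fix $s$ and $t$, and let $P_0,\dots,P_m$ be the parts containing both, from the top down. Since $\partial P_0=\emptyset$, we have $D'_{P_0}=\infty$.

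For $j<m$, we have $\partial P_{j+1}\subseteq K_{P_j}$, and every path from $s$ to $K_{P_j}$ meets $\partial P_{j+1}$. Hence $D_{P_j}=D'_{P_{j+1}}$.

Finally, either $s\in Q_{P_m}$, or $s$ lies in a child of $P_m$ that does not contain $t$. By (3), a shortest path from $s$ to $t$ meets $K_{P_m}$, so $D_{P_m}=d(s,t)$. The terms of (8) involving $y_s$ thus telescope to $y_s(k-d(s,t))$. ■

Our main result follows.

*Theorem 3:* For every connected planar graph and every $\delta\ge2$, there is a linear algorithm of width $O(\delta^2\log\delta)$ with which every node $i$ knows $S_i(k)$ after $k$ iterations, for all $k\le\delta$. The implied constant is absolute. On some planar graphs, every continuous algorithm that computes $S_i(\delta)$ in $O(\delta)$ iterations has width $\Omega(\delta^2)$.

*Proof:* Run Algorithm 2 on the clusters of Lemma 2, with $y_s(0)=y_s$ and $y_s(k)=0$ for $k>0$. Node $i$ reads its output in a cluster containing its ball of radius $\delta$. By (7), $S_i(k)=z_i(0)+\dots+z_i(k)$. The lower bound follows from Theorem 1, since the load is at most the width times the number of iterations. ■

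### C. Complexity Analysis

Let $W=O(\delta^2\log\delta)$ be the width. In each cluster, the instantaneous dependencies in (5) at node $i$ form a forest whose leaves are received numbers or the node's input. Those in (6) form the reverse forest. After variables that merely copy another are removed, they need $O(W|\mathcal N_i|)$ additions.

The last sum in (6) occurs only for the one part with $i\in Q_P$. It has $O(\delta^4)$ terms in total, and finite lags are $O(\delta)$. Thus the storage and the computation per iteration at node $i$ are $O(W|\mathcal N_i|+\delta^4)$. For fixed $\delta$, this meets the $O(|\mathcal N_i|)$ constraints of [1].

## VI. Algorithm Properties and Modifications

### A. Global Consensus and Time-Varying Inputs

Taking $H=\mathcal G$ in Theorem 2 shows that planar graphs attain the diameter bound of [1, Lemma 1] with a width that depends only on the diameter.

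*Corollary 1:* On a known planar graph of diameter $D\ge2$, exact weighted average consensus is reached in $D$ iterations with width $O(D^2\log D)$.

The rules of Algorithm 2 are time invariant. With varying inputs, (7) shows that $z_t(k)/n$ is the exact average of the most recent values that any algorithm could have delivered to $t$.

### B. Minimum Load

The logarithm can be removed from the load if more iterations are allowed.

*Theorem 4:* On every connected planar graph, all $S_i(k)$ with $k\le\delta$ can be computed by a linear algorithm with load $O(\delta^3)$, in $O(n)$ iterations.

*Proof:* Work in a cluster $H$ of radius at most $\rho=O(\delta)$, with $\mathcal T$ as in Lemma 4. Give each node a *home* among the cells that it hosts. For adjacent cells $\alpha,\beta$, let $A_{\alpha\beta}$ be the set of nodes whose homes are on the side of $\alpha$. Call two of these nodes equivalent if they have the same distance to each node outside $A_{\alpha\beta}$.

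Every path leaving $A_{\alpha\beta}$ meets the bag of $\alpha$, so the distances to this bag determine the equivalence class. These distances are given by a pattern and one value in $\{0,\dots,2\rho\}$. By Lemma 3, there are $O(\rho^3)$ equivalence classes.

The message from $\alpha$ to $\beta$ lists the sum of the inputs in each equivalence class. For another neighbor $\alpha'$ of $\alpha$, we have $A_{\alpha'\alpha}\subseteq A_{\alpha\beta}$, so nodes equivalent in the former set are equivalent in the latter. The host of $\alpha$ can therefore form the message from the other incoming messages and its own input. It sends the message once these have arrived. All messages are delivered in $O(n)$ iterations, because $\mathcal T$ has $O(n)$ cells.

At the home of $i$, the incoming equivalence classes partition the other nodes of $H$, and the members of each have a common distance from $i$. This yields every $S_i(k)$. Each edge of $H$ carries at most three messages in each direction. ■

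### C. Graphs With an Excluded Minor

For wider graph classes, a polynomial bound follows by adapting the guarding-set argument of [9]. Fix $h\ge4$. Given an order on the nodes, $u$ is *weakly $r$-reachable* from $s$ if $u$ is the least node of some path from $s$ to $u$ of length at most $r$. We use two facts about graphs with no $K_h$ minor.

1) For each $r\ge1$, some order makes only $O_h(r^{h-1})$ nodes weakly $r$-reachable from each node [17].
2) For a nonempty node set $A$, the vectors of distances to $A$, with entries above $r$ replaced by $\infty$, take at most $((r+1)|A|)^{h-1}$ values other than the all-$\infty$ vector [9, Corollary 9].

*Theorem 5:* On every connected graph with no $K_h$ minor, a linear algorithm with load $O_h(\delta^{h^2})$ computes all $S_i(\delta)$ in $\delta$ iterations. Some such graphs require load $\Omega_h(\delta^{h-2})$ for continuous algorithms.

*Proof:* The lower bound is part 2) of Theorem 1 with $\kappa=h-2$.

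For the upper bound, take the order for $r=2\delta$, and let $A_u$ be the set weakly $2\delta$-reachable from $u$. Let $T_u$ be a breadth-first tree from $u$, cut off at depth $\delta$, in the subgraph of nodes not less than $u$. Each node lies in $O_h(\delta^{h-1})$ such trees.

Group the nodes of $T_u$ by their depth and by their distances in $\mathcal G$ to $A_u$, truncated at $\delta$. There are $O_h(\delta^{h^2-h+1})$ groups. Sum each group up $T_u$ and broadcast the result down $T_u$ without waiting, stopping after $\delta$ iterations. This has the stated load.

If $d(s,t)\le\delta$, call the least node $v$ with $d(s,v)+d(v,t)\le\delta$ the *hub* of $(s,t)$. Every node on a shortest path from $s$ or $t$ to $v$ satisfies the same inequality, and so is not less than $v$. Hence $s,t\in T_v$, and the group of $s$ reaches $t$ in time.

Now let $s\in T_u$. If the hub $v$ of $(s,t)$ is less than $u$, the walk from $u$ to $s$ in $T_u$ and then along a shortest path to $v$ shows that $v\in A_u$. Thus $u$ is the hub exactly when it is the only node of $A_u$ satisfying the inequality. This depends on $s$ only through its group. Node $t$ adds, over all $u$, the groups of $T_u$ whose hub is $u$. Each input within distance $\delta$ is counted once. ■

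## VII. Illustrative Example

This example shows the purpose of the subtraction in (6). Take adjacent nodes $v,v'$ and $m\ge2$ further paths $v,s_j,r_j,t_j,v'$. The graph is planar. We have $d(s_l,t_l)=2$. For $j\ne l$, the only shortest path from $s_j$ to $t_l$ has length three and uses the edge $(v,v')$.

Suppose that inputs contributed to $t_l$ only along shortest paths. This edge would then have to convey the $m$ sums $\sum_{j\ne l}y_{s_j}$, which are linearly independent.

For (7), any hierarchy satisfying (3) will do. Choose $Q_P=\{v,v'\}$ for the top part, with all other nodes in one child. The nodes $s_j$ then form a single group. One signal across the edge delivers $\sum_jy_{s_j}(k-3)$ to every $t_l$, and this includes $y_{s_l}$ one iteration late.

Next separate the paths from one another, using empty sets $Q_P$, and split each part $\{s_l,r_l,t_l\}$ at $r_l$. For the pair $(s_l,t_l)$, this part has $D_P=2$ and $D'_P=3$. It contributes $y_{s_l}(k-2)-y_{s_l}(k-3)$, which supplies the input on time and cancels the late copy. The traffic on $(v,v')$ does not grow with $m$.

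## VIII. Conclusion

On a known planar graph, exact regional average consensus is possible in $\delta$ iterations with $O(\delta^2\log\delta)$ numbers per message. Among continuous algorithms this is optimal in the worst case up to the logarithm, and the optimal worst-case load is $\Theta(\delta^3)$.

Three questions remain open. We do not know whether the logarithm is needed when only $\delta$ iterations are allowed. For graphs with no $K_h$ minor, we have only placed the exponent of the load between $h-2$ and $h^2$. Finally, our rules are computed at design time, and the cost of constructing them inside an unknown network has not been addressed.
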